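# A short proof of the privileged information bounds: Counting traces on the training set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vapnik and Vashist (2009) bounded the error of a rule trained with privileged information by the probability that the teacher's correcting function exceeds one, plus a term of order $1/\ell$, up to a logarithm, for $\ell$ examples. Their argument delegates its main step to the Vapnik–Chervonenkis theorem on events with zero empirical frequency, which is usually proved with a second sample, a tail estimate and a random permutation.

This paper gives a self-contained proof that uses none of these devices. The probabilistic step is linearity of expectation followed by the binomial formula. Both bounds of Vapnik and Vashist follow with explicit constants.

*Keywords:* Privileged information; Oracle SVM; Correcting functions; VC dimension; $\varepsilon$-nets

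## 1. Introduction: Why does a teacher give a fast rate?

In learning using privileged information, each training example comes with a description that will be absent at test time. A teacher uses it to indicate how far the example may violate the margin. An error that the teacher has not excused then never occurs in the training set. To obtain a fast rate, one has to show that such errors are also rare on new examples.

Formally, let
$$z_i=(x_i,x_i^*,y_i),\qquad y_i\in\{-1,1\},\quad i=1,\dots,\ell,$$
be independent triplets with distribution $P$. Fix an admissible set of decision functions $f(x)=(w,x)+b$ and an admissible set of correcting functions $\phi(x^*,\delta)$, $\delta\in\Delta$, with VC dimensions $h$ and $h^*$. The learner chooses a pair satisfying
$$y_if(x_i)\ge 1-\phi(x_i^*,\delta),\qquad i=1,\dots,\ell. \tag{1}$$
The main theorem of Vapnik and Vashist (2009, Proposition 2) states that, with probability at least $1-\eta$, the chosen pair obeys
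$$P\{yf(x)<0\}\le P\{\phi(x^*,\delta)>1\}+A\,\frac{(h+h^*)\ln\frac{2\ell}{h+h^*}-\ln\eta}{\ell}, \tag{2}$$
where $A$ is a constant. Their Proposition 1 is the corresponding bound for a teacher who knows the slacks of the best rule.

The difficulty lies in the result they invoke (Vapnik, 1982–2006, Theorem 6.8), also known as the $\varepsilon$-net theorem (Haussler & Welzl, 1987; Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989). Its standard proof uses the double sampling method of Vapnik and Chervonenkis (1971). We replace that method by the following remark.

> *If a sample often misses some large event of a family, then the family cuts out, on average, exponentially many subsets of that same sample. A family of finite VC dimension cuts out only polynomially many.*

Section 2 proves the two halves of this remark, the second of which is classical. Section 3 deduces the bounds. Section 4 discusses the conditions and the closest earlier arguments. No cited result is used in the proofs.

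## 2. How traces control the events that a sample misses

Let $\mathcal C$ be a family of events. The *trace* of $C\in\mathcal C$ on $z_1,\dots,z_\ell$ is the index set $\{i:z_i\in C\}$. The sample *misses* $C$ if this trace is empty. Let $N$ be the number of different traces of members of $\mathcal C$.

A family *shatters* a set if its members cut out every subset of that set. Its *VC dimension* is the largest size of a shattered set. We write $\Pr$ and $\mathbb E$ for probability and expectation over the sample, and we fix $0<\eta<1$.

### 2.1. The key observation: A missed event produces many traces

**Lemma 1.** *Let $\varepsilon>0$, and let $p$ be the probability that the sample misses some $C\in\mathcal C$ with $P(C)>\varepsilon$. Then*
$$p\,(1+\varepsilon)^\ell\le \mathbb E N. \tag{3}$$

Indeed, fix $I\subseteq\{1,\dots,\ell\}$ and draw the examples with $i\notin I$ first. With probability at least $p$ they miss some $C\in\mathcal C$ with $P(C)>\varepsilon$, since they are only part of the sample. When this happens, fix such a $C$ and draw the remaining examples. With conditional probability at least $\varepsilon^{|I|}$ they all fall in $C$, and then the trace of $C$ is exactly $I$. Therefore
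$$\mathbb EN=\sum_I\Pr\{I\text{ is a trace}\}\ \ge\ \sum_I p\,\varepsilon^{|I|}=p\,(1+\varepsilon)^\ell.\qquad\square$$

In particular, suppose that $N\le M$ for every sample, where $M\ge1$. Then, with probability at least $1-\eta$,
$$P(C)\le\frac{\ln M-\ln\eta}{\ell\ln2}\qquad\text{for every }C\in\mathcal C\text{ missed by the sample.} \tag{4}$$
To see this, call the right-hand side $\varepsilon$. If $\varepsilon\ge1$, there is nothing to prove. Otherwise $1+\varepsilon\ge2^\varepsilon$, and (3) gives $p\le M2^{-\varepsilon\ell}=\eta$.

### 2.2. Background: A VC family has few traces

The next fact is a form of the lemma of Sauer (1972) and Shelah (1972). The proof is the usual induction, with a parameter $t$ that saves us from estimating a sum of binomial coefficients.

**Lemma 2.** *A family $\mathcal T$ of subsets of $\{1,\dots,\ell\}$ with VC dimension at most $h$ satisfies*
$$|\mathcal T|\le t^{-h}(1+t)^\ell\qquad\text{for }0<t\le1.$$

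Indeed, if $\ell=0$ or $h=0$, then $|\mathcal T|\le1$, because two different members shatter a point at which they differ. Otherwise delete the element $\ell$ from every member of $\mathcal T$. Let $\mathcal T'$ be the family of resulting sets, and let $\mathcal T''$ consist of those obtained twice.

The dimension of $\mathcal T'$ is at most $h$. The dimension of $\mathcal T''$ is at most $h-1$, since $\mathcal T$ shatters $J\cup\{\ell\}$ whenever $\mathcal T''$ shatters $J$. By induction on $\ell$,
$$|\mathcal T|=|\mathcal T'|+|\mathcal T''|\le(t^{-h}+t^{1-h})(1+t)^{\ell-1}=t^{-h}(1+t)^\ell.\qquad\square$$

If the traces of $\mathcal C$ shatter a set of indices, then the corresponding examples are distinct and are shattered by $\mathcal C$. Thus, for a family $\mathcal C$ of dimension at most $h$,
$$N\le t^{-h}e^{t\ell}\qquad\text{for }0<t\le1. \tag{5}$$

## 3. Two models of the teacher

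Consider the event that a rule errs and the event that the teacher excuses an error:
$$E_f=\{yf(x)<0\},\qquad F_\delta=\{\phi(x^*,\delta)>1\}.$$
We need only that the integers $h\ge1$ and $h^*\ge0$ bound the VC dimensions of these two families.

### 3.1. Oracle SVM

Let $f_0$ be the best admissible rule, and let $\xi^0=[1-yf_0(x)]_+$ be its slack. The event $F=\{\xi^0>1\}$ is exactly the event that $f_0$ errs. The Oracle SVM receives the slacks $\xi_i^0$ of the training examples and minimizes $(w,w)$ under the constraints
$$y_if(x_i)\ge1-\xi_i^0,\qquad i=1,\dots,\ell. \tag{6}$$

**Proposition 1.** *Let $\ell\ge h$. With probability at least $1-\eta$, every admissible $f$ satisfying (6) obeys*
$$P\{yf(x)<0\}\le P\{\xi^0>1\}+\frac{h\ln\frac{e\ell}{h}-\ln\eta}{\ell\ln2}. \tag{7}$$

Indeed, if $f$ satisfies (6), the sample misses $E_f\setminus F$, since on this event $yf(x)<0\le1-\xi^0$. The trace of $E_f\setminus F$ is determined by that of $E_f$. By (5) with $t=h/\ell$, the events $E_f\setminus F$, over all admissible $f$, have at most $M=(e\ell/h)^h$ traces. Now apply (4) to the last term of
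$$P(E_f)\le P(F)+P(E_f\setminus F).\qquad\square$$

### 3.2. Privileged information and correcting functions

In the general model the learner also chooses $\delta$. It minimizes the number of examples with $\phi(x_i^*,\delta)>1$ under the constraints (1). The following bound covers every feasible pair, and hence every minimizer.

**Proposition 2.** *Let $H=h+h^*$ and $2\ell\ge H$. With probability at least $1-\eta$, every admissible pair $(f,\delta)$ satisfying (1) obeys*
$$P\{yf(x)<0\}\le P\{\phi(x^*,\delta)>1\}+\frac{H\ln\frac{2e\ell}{H}-\ln\eta}{\ell\ln2}. \tag{8}$$

Indeed, if $(f,\delta)$ satisfies (1), the sample misses $E_f\setminus F_\delta$, since on this event $yf(x)<0\le1-\phi(x^*,\delta)$. The trace of $E_f\setminus F_\delta$ is determined by the traces of $E_f$ and $F_\delta$. By (5) with $t=H/(2\ell)$, the events $E_f\setminus F_\delta$, over all admissible pairs, have at most
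$$M=t^{-h}e^{t\ell}\cdot t^{-h^*}e^{t\ell}=\left(\frac{2e\ell}{H}\right)^H$$
traces. Now apply (4) to the last term of
$$P(E_f)\le P(F_\delta)+P(E_f\setminus F_\delta).\qquad\square$$

To recover the form printed by Vapnik and Vashist, put $u=\ell/h$ in (7) and $u=2\ell/H$ in (8). For $u\ge c>1$ we have $\ln(eu)\le(1+1/\ln c)\ln u$, so the factor $e$ is absorbed into the constant
$$A=\frac{1+1/\ln c}{\ln2}.$$
Taking $c=2$, we obtain (2) with $A=4$ for all $\ell\ge h+h^*$. Likewise we obtain their Oracle bound, with remainder $4\,(h\ln(\ell/h)-\ln\eta)/\ell$, for all $\ell\ge2h$. This completes the proof of both results.

## 4. Remarks on the proof

### 4.1. The conditions

1. *Labels and optimality.* The original propositions assume that $x$ determines $y$, and they concern solutions of particular optimization problems. We used neither condition. Proposition 2 also does not require the Oracle function to be among the correcting functions.

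2. *Sample size.* The bounds (7) and (8) cover the whole range $u\ge1$ in which the printed logarithm is non-negative. For the printed form, a restriction on $u$ is implicit in the original and cannot be dropped.

   For example, let $x$ be uniform on the $h\ge2$ standard basis vectors of $\mathbb R^h$. Take $y=1$, $w\in\{-1,1\}^h$, $b=0$ and $\phi=\xi^0=0$. The vector $w$ that equals $1$ exactly on the observed coordinates solves both learning problems. For $\ell\le h$ its expected error is $(1-1/h)^\ell\ge1/4$, so its error is at least $1/8$ with probability at least $1/8$. At $u=1$ and $\eta=1/10$, however, the printed remainder tends to zero as $h$ grows.

3. *VC dimension.* We measure the capacity of the decision functions through their error events. For hyperplanes in $\mathbb R^n$ this dimension is at most $n+1$. If $h$ instead bounds the dimensions of the two families of half-spaces $\{f<0\}$ and $\{f>0\}$, then a shattered set has at most $h$ examples of each label, and $A$ at most doubles. The usual VC dimension of real-valued correcting functions allows all thresholds, so it is a valid choice of $h^*$.

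4. *Measurability.* We assume that the events in Lemma 1 and its proof are measurable, which is automatic for countable families. Some such assumption is needed in every proof (Blumer et al., 1989). No measurable choice of $C$ is required. The set $C$ serves only to bound the probability that $I$ is a trace when the examples outside $I$ are fixed, and Fubini's theorem integrates this bound.

### 4.2. Comparison with earlier proofs

The reduction in Section 3 is known. The event $E_f\setminus F_\delta$ is the "unexplained error" of Sharoni and Sabato (2023), and it is the binary case of a loss considered by Pechyony and Vapnik (2010). Sharoni and Sabato bound the VC dimension of these events and then cite a generalization theorem. Multiplying the numbers of traces, a standard device, makes that dimension estimate unnecessary. Vapnik and Vashist work with the larger event $\{yf(x)<1-\phi(x^*,\delta)\}$, whose probability we do not need to bound.

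The contribution of this paper is Lemma 1 with its proof, which we have not seen elsewhere. It takes the place of any of the following arguments.

1. *Double sampling* (Haussler & Welzl, 1987; Blumer et al., 1989). One draws a second sample and shows by a binomial tail estimate that it often hits a large missed event many times. One then conditions on the pooled sample, permutes it at random, and takes a union bound over its traces.

2. *Repeated subsampling.* For finite set systems, Csikós and Mustafa (2020) present a folklore proof without symmetrization, which gives the more general theorem on relative approximations. It uses Chernoff's inequality and a recurrence for the sizes of nested samples.

3. *Moments.* One adds $k$ test examples and uses exchangeability to express the $k$th moment of the error as an expected number of $k$-subsets of the pooled sample, divided by $\binom{\ell+k}{k}$. One then estimates this ratio, applies Markov's inequality and tunes $k$. Hanneke and Kontorovich (2026, Section 4) use this method to obtain sharp margin bounds for SVM. Related double counting appears in Clarkson and Shor (1989) and Gärtner and Welzl (2001).

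The third argument is the closest to ours. It too rests on the fact that $k$ fresh examples all fall in $C$ with probability $P(C)^k$. In Lemma 1 these examples are taken from the training set itself, which is possible because removing examples only makes an event easier to miss. The same $p$ then serves for every subset, and the binomial formula sums over all sizes at once. There is no added sample, no exchangeability identity, no tail inequality and no $k$ to choose. For general VC families, each of the three earlier arguments also needs a bound on the number of traces, such as Lemma 2.

The shorter argument also improves the usual constants. For $\ell\ge h$ and $0<\varepsilon\le1$, inequalities (3) and (5) give
$$p\le(e\ell/h)^h(1+\varepsilon)^{-\ell},$$
which is smaller than the double sampling bound $2(2e\ell/h)^h2^{-\varepsilon\ell/2}$ of Blumer et al. (1989). For fixed $h$ and $c>1$, and $\ell=\lceil c(h/\varepsilon)\ln(1/\varepsilon)\rceil$, our bound equals $\varepsilon^{(c-1)h+o(1)}$ as $\varepsilon\to0$. It therefore recovers the leading constant $1$ in the $\varepsilon$-net bound of Komlós, Pach, and Woeginger (1992).
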